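\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Laplacian eigenfunction embeddings without curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bates bounded the number of Laplacian eigenfunctions needed to embed a closed Riemannian $n$-manifold in terms of its volume, its injectivity radius, and a lower bound for its Ricci curvature. We replace the curvature bound by an upper bound for the volumes of small balls, and we find the optimal order of the estimate. If the injectivity radius is at least $r$, and no ball of radius at most $r$ has more than $1+\delta(n)$ times the Euclidean volume, then the first $C(n)V(M)/r^n$ eigenfunctions embed $M$. For surfaces we show that the area and the injectivity radius alone give a bound.
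\end{abstract}

\section{Introduction}

Throughout, $M$ is a smooth, closed, connected Riemannian manifold of dimension $n\ge2$, with distance $d$, measure $V$, and Laplacian $\Delta=-\operatorname{div}\operatorname{grad}$. Fix a real orthonormal basis $\{\varphi_j\}_{j\ge0}$ of eigenfunctions, with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\dotsb$, and put
\[
\Phi^m:=(\varphi_1,\dots,\varphi_m):M\longrightarrow\R^m,
\qquad N(\Lambda):=\#\{\,j\ge1 \mid \lambda_j\le\Lambda\,\}.
\]
Following Bates \cite{bates}, we define the \emph{maximal embedding dimension} $\med(M)$ as the least $m$ such that $\Phi^m$ is a smooth embedding whichever basis is chosen.

B\'erard, Besson, and Gallot \cite{bbg} embedded $M$ in $\ell^2$ using all of its eigenfunctions. Jones, Maggioni, and Schul \cite{jms} built local coordinates from eigenfunctions, given a chart in which the metric is controlled in a H\"older norm. The main theorem of Bates \cite[Theorem 2]{bates} states that $\med(M)$ is bounded on the class
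\begin{equation}\label{E:bates}
\Ric\ge-(n-1)\kappa g,\qquad \inj(M)\ge i_0,\qquad V(M)=1 .
\end{equation}
Portegies \cite{portegies} proved this independently. He also showed that a weighted eigenfunction map is almost isometric and that the constants can be made quantitative. Later work treats spaces with synthetic lower Ricci bounds \cite{ahpt,hs}. To our knowledge, \cite{bates,portegies} contain the best published uniform bounds for $\med(M)$. Both proofs use the Ricci bound to obtain the harmonic charts of Anderson and Cheeger \cite{ac}.

We show that only one consequence of the Ricci bound is needed, namely Bishop's upper bound for the volume of balls, and that a fixed error is allowed in it. Let $\omega_n$ be the volume of the unit ball of $\R^n$. For $r,\delta>0$, consider the class
\[
\cV(n,r,\delta):=\{\,M \mid \inj(M)\ge r,\ \ V(B(x,s))\le(1+\delta)\,\omega_ns^n\ \ (\forall\,x\in M,\ 0<s\le r)\,\}.
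\]
As Section \ref{S:examples} shows, its members need not have charts of uniform size with H\"older control of the metric.

The first result is local and takes the place of such charts. It says that, up to a constant, harmonic functions on a ball of definite size separate nearby points as well as any function with bounded Laplacian does.

\begin{theorem}\label{T:local}
Let $\alpha\in(0,1)$. There are constants $\delta\in(0,1)$ and $L\ge1$, depending only on $n$ and $\alpha$, with the following property. Let $M\in\cV(n,r,\delta)$, put $\rho:=\delta r$, and suppose $0<d(x,y)\le\rho/2$. Then there is a harmonic function $h:B(x,\rho)\to[-1,1]$ such that $|h(x)-h(y)|\ge L^{-1}(d(x,y)/r)^{1+\alpha}$ and
\begin{equation}\label{E:local}
|f(x)-f(y)|\le L\,|h(x)-h(y)|\,\big(\|f\|_\infty+\rho^2\|\Delta f\|_\infty\big)
\qquad(\forall\,f\in C^\infty(M)).
\end{equation}
\end{theorem}

From it we derive the main result. Here and below, the eigenfunction basis is arbitrary.

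\begin{theorem}[Maximal embedding dimension without curvature bounds]\label{T:main}
Let $\alpha\in(0,1)$. There are constants $\delta,C>0$, depending only on $n$ and $\alpha$, such that for all $M\in\cV(n,r,\delta)$ and $m\ge N(Cr^{-2})$ the map $\Phi^m$ is a smooth embedding, and
\begin{equation}\label{E:holder}
|\Phi^m(x)-\Phi^m(y)|\ge C^{-1}r^{-n/2}\min\{1,d(x,y)/r\}^{1+\alpha}
\qquad(\forall\,x,y\in M).
\end{equation}
In particular, there are $\delta(n),C(n)>0$ such that
\begin{equation}\label{E:main}
\med(M)\le C(n)\,\frac{V(M)}{r^n}\qquad(\forall\,M\in\cV(n,r,\delta(n))).
\end{equation}
\end{theorem}

The bound \eqref{E:main} is optimal up to the value of $C(n)$. Part (a) of the next statement is a quantitative form of Bates's theorem, and part (b) extends it to integral curvature bounds of any size. We write $\Ric_-$ for the negative part of the lowest eigenvalue of $\Ric$.

\begin{corollary}\label{C:ricci}
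\textup{(a)} If $\Ric\ge-(n-1)\kappa g$ with $\kappa\ge0$, then
\[
\med(M)\le C(n)\,V(M)\,\big(\inj(M)^{-n}+\kappa^{n/2}\big).
\]
\textup{(b)} If $p>n/2$ and $k_p:=\int_M\Ric_-^p\,dV$, then
\[
\med(M)\le C(n,p)\,V(M)\,\big(\inj(M)^{-n}+k_p^{\,n/(2p-n)}\big).
\]
\end{corollary}

In dimension two, the curvature hypothesis in \eqref{E:bates} can be deleted with nothing put in its place.

\begin{theorem}[Surfaces]\label{T:surf}
There is an absolute constant $C$ with the following property. Let $\dim M=2$ and $0<r\le\inj(M)$, and put $Q:=2+r^{-2}\sup_xV(B(x,r))$. Then $\Phi^m$ is a smooth embedding for all $m\ge N(Cr^{-2}\log^2Q)$, and
\[
\med(M)\le C\,\frac{V(M)}{r^2}\log^2Q\le C\,\frac{V(M)}{r^2}\log^2\Big(2+\frac{V(M)}{r^2}\Big).
\]
\end{theorem}

We do not know whether $V(M)/\inj(M)^n$ alone bounds $\med(M)$ when $n\ge3$. The constants in Theorems \ref{T:local} and \ref{T:main} come from a compactness argument and are not explicit. We do not claim the almost isometry that \cite{portegies} obtains under a Ricci bound.

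Several ideas in the proofs have earlier sources. Averaging Jacobi field inequalities over the geodesic flow goes back to Berger, Green, and Kazdan \cite{green,besse}. That minimal volume growth forces flatness in the absence of conjugate points was shown by Croke \cite{croke92} for universal covers of closed manifolds and by Bangert and Emmerich \cite{be} for planes. Lemma \ref{L:jac} is a local estimate in that spirit. In Lemma \ref{L:flat} we recognize Euclidean space from the harmonicity of differences of squared distances, an idea of Carron and Tewodrose \cite{ct}. The induction in Section \ref{S:induction} is modeled on the transformation theorem of Cheeger, Jiang, and Naber \cite{cjn}, which concerns lower Ricci bounds. Lemma \ref{L:spec} uses the wave equation method of Cheeger, Gromov, and Taylor \cite{cgt}.

\subsection{Examples: tori, rounded cones, and arithmetic surfaces}\label{S:examples}

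Bates \cite[Section 1.2]{bates} showed that the flat torus $T$ with side lengths $a,\dots,a,b$, where $a<b$, needs at least $2^{1-n}V(T)/\inj(T)^n$ eigenfunctions. This torus lies in $\cV(n,\inj(T),\delta)$ for every $\delta$. Hence the order of \eqref{E:main} cannot be improved.

Next, glue a regular hyperbolic octagon with angle sum $2\pi(1+\epsilon)$ to form a surface with one cone point. Round off this point, on smaller and smaller discs, by smooth metrics $dt^2+f(t)^2d\vartheta^2$ with $f''\ge0$. The resulting surfaces have nonpositive curvature and no short closed geodesics, so their injectivity radii are bounded below. On a disc of fixed radius we have $1\le f'\le1+2\epsilon$, so this disc is $(1+2\epsilon)$-bi-Lipschitz to a flat one. Given $\delta$, take $\epsilon$ small and multiply by a fixed flat $(n-2)$-torus. We obtain a sequence of bounded volume in one class $\cV(n,r,\delta)$. Along it, $\int\Ric_-^p\,dV\to\infty$ for every $p>1$. Its limit has non-Euclidean tangent cones, so there are no uniform charts with H\"older control of the metric. Thus Theorem \ref{T:main} covers families to which \cite{jms,bates,portegies} do not apply uniformly.

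Finally, a closed arithmetic hyperbolic surface defined by a quaternion algebra over $\mathbb Q$ has congruence covers with $\inj\to\infty$ and $\lambda_1\ge3/16$ (see \cite{bergeron}). With $r=\inj$, these satisfy $r^{-2}\log^2Q\to1$. So the factor $\log^2Q$ in the eigenvalue threshold of Theorem \ref{T:surf} has the optimal order. We do not know whether it is needed in the bound for $\med(M)$.

\section{Proof of Theorem \ref{T:local}}

From now on, $C$ and $c$ denote positive constants that depend only on $n$ unless stated otherwise. We begin with what the injectivity radius gives by itself.

\begin{theorem}[Croke \cite{croke80}]\label{T:croke}
If $0<s\le\inj(M)/4$, then $V(B(x,s))\ge cs^n$, and every smooth domain $\Omega\subset B(x,s)$ satisfies $\operatorname{area}(\partial\Omega)^n\ge c\,V(\Omega)^{n-1}$.
\end{theorem}

Hence functions supported in such balls satisfy the Sobolev and Faber--Krahn inequalities of $\R^n$, with constants depending only on $n$. For $M\in\cV(n,r,1)$, $s\le r/8$, and $f\in C^\infty(B(x,2s))$, Moser iteration (see, e.g., \cite{li}) then gives
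\begin{equation}\label{E:moser}
\sup_{B(x,s)}|f|\le C\Big(s^{-n/2}\|f\|_{L^2(B(x,2s))}+s^2\sup_{B(x,2s)}|\Delta f|\Big).
\end{equation}

\subsection{The Jacobian of the exponential map}

For $d(y,z)<\inj(M)$, let $\Theta(y,z)$ be the Jacobian of $\exp_y$ at $\exp_y^{-1}z$. Thus $\Theta(y,\cdot)^{-1}dV$ corresponds to Lebesgue measure on $T_yM$. We use the classical symmetry $\Theta(y,z)=\Theta(z,y)$ (see \cite{besse}). For $R<\inj(M)$, put
\[
\eta_R(y):=\int_{B(y,R)}|1-\Theta(y,z)^{-1}|\,dV(z)=\int_{|\xi|<R}|\Theta(y,\exp_y\xi)-1|\,d\xi .
\]

\begin{lemma}\label{L:jac}
Let $M\in\cV(n,r,\delta)$, where $\delta$ and $1/r$ are sufficiently small in terms of $n$. Then
\[
\int_{B(x,1)}\eta_1\,dV\le C\big(\sqrt\delta+1/r\big)^{1/2}\qquad(\forall\,x\in M).
\]
\end{lemma}

\begin{proof}
First, we prove two inequalities along a geodesic. Let $v\in T_yM$ be a unit vector and $\gamma(t)=\exp_ytv$. Write $\Theta(v,t):=\Theta(y,\gamma(t))$ and $\ell:=(n-1)^{-1}\log\Theta$. In a parallel orthonormal frame normal to $\gamma$, let $b\mapsto A(a,b)$ be the matrix solution of the Jacobi equation with $A=0$ and $A'=I$ at $b=a$. A prime denotes $\partial_b$ and a dot denotes $\partial_a$. For $0<b-a<r$, put
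\[
u(a,b):=\frac{\log\det A(a,b)}{n-1}=\log(b-a)+\ell(\gamma'(a),b-a).
\]
The matrix $\dot A$ also solves the Jacobi equation, and $\dot A=-I$ at $b=a$. Since Wronskians are constant, $A'A^{-1}$ is symmetric and $A^T\dot A'-(A')^T\dot A=I$. It follows that $(A^{-1}\dot A)'=(A^TA)^{-1}$. Taking traces and using the arithmetic-geometric mean inequality, we find
\[
\partial_b\partial_au=\frac{\tr\,(A^TA)^{-1}}{n-1}\ge e^{-2u}.
\]
Let $X$ generate the geodesic flow on the unit tangent bundle $SM$, and put
\[
D(v,t):=\partial_au(0,t)=-\frac1t+X\ell(v,t)-\partial_t\ell(v,t).
\]
We have shown that
\begin{equation}\label{E:D1}
\partial_tD\ge t^{-2}e^{-2\ell}\ge t^{-2}(1-2\ell).
\end{equation}
For $R\le r/3$, the function $d(\gamma(-R),\cdot)+d(\gamma(R),\cdot)$ is smooth near $y$ and has a minimum at $y$. By the symmetry of $\Theta$, we have $\Delta\, d(\gamma(\pm R),\cdot)=(n-1)D(\pm v,R)$ at $y$. Therefore
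\begin{equation}\label{E:D2}
D(v,R)+D(-v,R)\le0 .
\end{equation}

Second, we average. Let $\langle\cdot\rangle$ denote the mean over $SM$ with respect to $e^{-d(x,y)}\,dv\,dV(y)$. The geodesic flow preserves $dv\,dV$, and the logarithm of the weight is $1$-Lipschitz. Integration by parts thus gives $|\langle X\ell\rangle|\le\langle|\ell|\rangle$. Put
\[
F(t):=-\langle\log\Theta(\cdot,t)\rangle,\qquad P(t):=\langle q(\cdot,t)\rangle,\qquad\text{where } q:=\Theta-1-\log\Theta\ge0 ,
\]
and note the elementary inequality
\begin{equation}\label{E:elem}
|\log\Theta|+|\Theta-1|\le C(\sqrt q+q).
\end{equation}
By \eqref{E:D2}, $\langle D(\cdot,R)\rangle\le0$. Integrating \eqref{E:D1} from $s$ to $R$, averaging, and multiplying by $n-1$, we obtain
\begin{equation}\label{E:F}
F'(s)+2\int_s^R\frac{F(t)}{t^2}\,dt\le\frac nR+C\big(\sqrt{P(s)}+P(s)\big)\qquad(0<s<R\le r/3).
\end{equation}

Third, we use the volume bound. For a function $f$ of the radius, write $\bar f(t):=n\int_0^1f(\tau t)\tau^{n-1}d\tau$. Then $\overline{\langle\Theta\rangle}(t)$ is a weighted mean of the ratios $V(B(y,t))/\omega_nt^n$, so it is at most $1+\delta$. Consequently
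\[
Y:=\bar F+\delta\ge\bar P\ge0 .
\]
Fix $R=r/3$ and put $Z(s):=\int_s^RY(t)t^{-2}dt$. Apply \eqref{E:F} to the pair $(\tau s,\tau R)$, multiply by $n\tau^n$, and integrate over $0<\tau<1$. With Jensen's inequality, this gives
\[
Y'+2Z\le\frac{2\delta}s+\frac nR+C\big(\sqrt Y+Y\big).
\]
The function $W:=Y+sZ$ satisfies $W\ge Y$ and $(sW)'=s(Y'+2Z)$. Since $Cs\sqrt W\le W/4+C^2s^2$, for $s\le1/(4C)$ we get
\[
s^{1/2}\big(s^{1/2}W\big)'=(sW)'-\tfrac12W\le2\delta+ns/R+C^2s^2 .
\]
As $Y$ is continuous on $[0,R]$, the function $W$ is bounded near $0$. Integrating from $0$ yields
\[
sZ(s)\le W(s)\le2\big(2\delta+ns/R+C^2s^2\big).
\]
Take $s=\sqrt\delta$. Since $Y(t)\ge\bar P(t)\ge2^{-n}\bar P(1)$ for $1\le t\le2$, we conclude that
\[
\bar P(1)\le CZ(\sqrt\delta)\le C\big(\sqrt\delta+1/r\big).
\]
By \eqref{E:elem}, it follows that $\langle\eta_1\rangle\le C(\sqrt\delta+1/r)^{1/2}$.

It remains to check that $\int_Me^{-d(x,\cdot)}dV\le C$. For $t\le r/4$, the upper and lower volume bounds show that each ball of radius $2t$ is covered by $N_0=N_0(n)$ balls of radius $t$. Since $M$ is a length space, induction shows that $B(x,(j+1)t)$ is covered by $N_0^j$ such balls. With $t=\log(2N_0)$, the integral is at most $2\omega_nt^n\sum_{j\ge0}N_0^je^{-jt}\le C$.
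\end{proof}

\subsection{Blow-up limits}

In this subsection, $M_k\in\cV(n,r_k,\delta_k)$ with $r_k\to\infty$ and $\delta_k\to0$, and $x_k\in M_k$. The two-sided volume bounds allow us to apply Gromov's compactness theorem. After passing to a subsequence, $(M_k,V,x_k)$ converges in the pointed measured Gromov--Hausdorff sense to a proper geodesic space $(M_\infty,\nu,o)$. We fix Borel maps $\pi_k$ realizing the convergence. They are defined on balls about $x_k$ whose radii tend to infinity, they send $x_k$ to $o$, and their distortion tends to $0$. Their images become dense in each ball, and $(\pi_k)_*V\to\nu$ weakly.

For fixed $R$ and large $k$ we have $\eta_R\le3\omega_nR^n$. So Lemma \ref{L:jac}, applied after rescaling, gives
\begin{equation}\label{E:eta}
\|\eta_R\|_{L^2(B(x_k,R))}\longrightarrow0\qquad(\forall\,R>0).
\end{equation}

This lets us integrate radial functions by parts as in $\R^n$. Write $\Delta_0=-\sum\partial_i^2$. If $G$ is a smooth radial function on $\R^n$, let $G_y(z)$ be its value at radius $d(y,z)$. For $y\in B(x_k,R)$ and a Lipschitz function $w$ supported in $\bar B(x_k,R)$, put
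\[
E(G,y,w):=\int\big(\nabla G_y\cdot\nabla w-(\Delta_0G)_y\,w\big)\,dV .
\]
By the Gauss lemma, $\nabla G_y\cdot\nabla w$ is the product of the radial derivatives, so it has its Euclidean value in normal coordinates at $y$. The integral therefore vanishes if $dV$ is replaced by $\Theta(y,\cdot)^{-1}dV$. Hence
\[
|E(G,y,w)|\le C(G,R)\int(|w|+|\nabla w|)\,|1-\Theta(y,\cdot)^{-1}|\,dV .
\]
This gives the first of the following estimates. The second follows on integrating in $y$ and using the symmetry of $\Theta$ and \eqref{E:eta}:
\begin{gather}
|E(G,y,w)|\le C(G,R)\,\|w\|_{W^{1,\infty}}\,\eta_{2R}(y),\label{E:E1}\\
\int_{B(x_k,R)}|E(G,y,w)|\,dV(y)\le C(G,R)\int(|w|+|\nabla w|)\,\eta_{2R}\,dV\le o(1)\,\|w\|_{W^{1,2}} .\label{E:E2}
\end{gather}
Here $o(1)\to0$ as $k\to\infty$, uniformly in $w$.

We also fix a mollifier $\psi_t(\xi):=t^{-n}\psi(|\xi|^2/t^2)$ of integral $1$ on $\R^n$, where $\psi$ is smooth, nonincreasing, and zero on $[1,\infty)$.

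\begin{lemma}\label{L:flat}
The space $(M_\infty,\nu)$ is isometric to $\R^n$ with Lebesgue measure.
\end{lemma}

\begin{proof}
Let $y\in M_\infty$. By \eqref{E:eta}, the lower volume bound, and a diagonal argument, there are $y_k\in M_k$ with $\pi_k(y_k)\to y$ and $\eta_R(y_k)\to0$ for every $R$. Call such a sequence \emph{good}. Since $|V(B(y_k,t))-\omega_nt^n|\le\eta_t(y_k)$, we have
\begin{equation}\label{E:nu}
\nu(B(y,t))=\omega_nt^n\qquad(\forall\,y\in M_\infty,\ t>0).
\end{equation}

Let $G$ have compact support, and take good sequences $y_k,p_k$ for two points $y,p$. We compute $\int\nabla G_{y_k}\cdot\nabla d(p_k,\cdot)^2\,dV$ in two ways using \eqref{E:E1}. The first uses $G$ centered at $y_k$, with $w=d(p_k,\cdot)^2$ cut off outside the support of $G_{y_k}$. The second uses $|\xi|^2$ centered at $p_k$, with $w=G_{y_k}$. In the limit,
\[
\int(\Delta_0G)_y\,d(p,\cdot)^2\,d\nu=-2n\int G_y\,d\nu .
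\]
The right side does not depend on $p$. So $u_p:=d(p,\cdot)^2-d(o,\cdot)^2$ satisfies $\int(\Delta_0G)_y\,u_p\,d\nu=0$. The function $\psi_t-\psi_{t'}$ is radial with integral zero, so by Newton's theorem it equals $\Delta_0G$ for a smooth, radial, compactly supported $G$. Letting $t'\to0$ and using \eqref{E:nu}, we obtain the mean value property
\[
u_p(y)=\int(\psi_t)_y\,u_p\,d\nu\qquad(\forall\,y\in M_\infty,\ t>0).
\]

Now fix $p,q\in M_\infty$ and let $t\to\infty$. The functions $(\psi_t)_q$ and $(\psi_t)_o$ are supported in $B(o,2t)$, where $u_p$ and $u_q$ are $O(t)$. By Taylor's formula,
\[
(\psi_t)_q-(\psi_t)_o=t^{-n-2}\psi'\big(d(o,\cdot)^2/t^2\big)\,u_q+O(t^{-n-2}).
\]
Multiplying by $u_p$ and integrating gives
\[
d(o,p)^2+d(o,q)^2-d(p,q)^2=u_p(o)-u_p(q)=\lim_{t\to\infty}t^{-n-2}\int\big|\psi'\big(d(o,\cdot)^2/t^2\big)\big|\,u_pu_q\,d\nu .
\]
So the left side is a positive semidefinite kernel in $(p,q)$. By Schoenberg's criterion \cite{schoenberg}, this means that $M_\infty$ embeds isometrically in a Hilbert space. The image is closed, and it is convex because $M_\infty$ is geodesic. By \eqref{E:nu} it has Hausdorff dimension $n$, so its affine hull has dimension $n$. We may thus regard $M_\infty$ as a closed subset of $\R^n$. By \eqref{E:nu} and differentiation of measures, $\nu$ is the restriction of Lebesgue measure to $M_\infty$. Then \eqref{E:nu} says that $M_\infty$ has full measure in every ball about $o$, whence $M_\infty=\R^n$.
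\end{proof}

We identify $(M_\infty,o)$ with $(\R^n,0)$ and write $B(t)$ for the Euclidean ball of radius $t$ about $0$.

\begin{lemma}\label{L:conv}
\textup{(a)} For each $R$ there are, for large $k$, harmonic maps $H_k:B(x_k,R)\to\R^n$ with $\sup|H_k-\pi_k|\to0$.

\textup{(b)} Let $f_k\in C^\infty(B(x_k,1))$ satisfy $|f_k|\le1$ and $|\Delta f_k|\le1$. Then there is a function $f$ with $\|f\|_{C^{1,1/2}(B(1/4))}\le C$ such that $\|f_k-f\circ\pi_k\|_{L^2(B(x_k,1/5))}\to0$ along a subsequence.
\end{lemma}

\begin{proof}
(a) We may assume $R\ge2$, and we construct the $i$th component. Choose $p_k^\pm$ with $\pi_k(p_k^\pm)\to\pm e_i$, and let $\sigma_k^\pm$ be the uniform probability density on $B(p_k^\pm,1)$. Then $\sigma_k:=\sigma_k^--\sigma_k^+$ is uniformly bounded and has integral zero. Put
\[
u_k(z):=\frac14\int d(y,z)^2\,\sigma_k(y)\,dV(y).
\]
For large $k$, the ball $B_k:=B(x_k,R+1)$ has smooth boundary and $u_k$ is smooth on its closure. Since $\frac14(|\xi+e_i|^2-|\xi-e_i|^2)=\xi^i$ and the integrands $d(\cdot,z)^2$ are uniformly Lipschitz, $u_k-\pi_k^i\to0$ uniformly on $B_k$.

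Let $h_k$ be harmonic in $B_k$ with boundary values $u_k$, and extend $w_k:=u_k-h_k$ by zero. Because $\Delta_0|\xi|^2$ is constant and $\int\sigma_k\,dV=0$,
\[
\int|\nabla w_k|^2dV=\int\nabla u_k\cdot\nabla w_k\,dV=\frac14\int E(|\xi|^2,y,w_k)\,\sigma_k(y)\,dV(y)\le o(1)\,\|w_k\|_{W^{1,2}},
\]
by \eqref{E:E2}. The Faber--Krahn inequality gives $\|w_k\|_{L^2}\le CR\|\nabla w_k\|_{L^2}$, so $\|w_k\|_{L^2}\to0$. For $z\in B(x_k,R)$ and fixed $t<1/2$, apply \eqref{E:moser} on $B(z,2t)$ to the harmonic function $h_k-\pi_k^i(z)$. We get $|h_k(z)-\pi_k^i(z)|\le Ct+o(1)$, uniformly in $z$. As $t$ is arbitrary, (a) follows.

(b) Caccioppoli's inequality gives $\|\nabla f_k\|_{L^2(B(x_k,7/8))}\le C$. Along a subsequence, the images under $\pi_k$ of the measures $f_k\,dV$ and $\Delta f_k\,dV$ on $B(x_k,1)$ converge weakly to $f\,d\xi$ and $\phi\,d\xi$, where $|f|,|\phi|\le1$. Fix $t<1/20$. Let $\chi$ be a uniformly Lipschitz cutoff that equals $1$ on $B(x_k,3/4)$ and is supported in $B(x_k,7/8)$. Uniformly for $y\in B(x_k,1/2)$,
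\[
E(\psi_t,y,\chi f_k)=\int\big((\psi_t)_y\,\Delta f_k-(\Delta_0\psi_t)_y\,f_k\big)\,dV=(\psi_t*\phi-\Delta_0\psi_t*f)(\pi_k(y))+o(1).
\]
By \eqref{E:E2}, $\Delta_0(\psi_t*f)=\psi_t*\phi$ on $B(1/2)$. Letting $t\to0$ shows that $\Delta_0f=\phi$ there in the sense of distributions. The $C^{1,1/2}$ bound is then the interior estimate in $\R^n$.

To prove convergence, put $f_{k,t}(y):=\int_{T_yM_k}\psi_t(\xi)f_k(\exp_y\xi)\,d\xi$. This differs from $\int(\psi_t)_yf_k\,dV$ by at most $Ct^{-n}\eta_1(y)$. Therefore $f_{k,t}-(\psi_t*f)\circ\pi_k\to0$ in $L^1(B(x_k,1/2))$. On the other hand, integrating $\nabla f_k$ along geodesics and using the invariance of $dv\,dV$ gives
\[
\|f_{k,t}-f_k\|_{L^1(B(x_k,1/2))}\le t\,\|\nabla f_k\|_{L^1(B(x_k,3/4))}\le Ct .
\]
Hence $\limsup_k\|f_k-f\circ\pi_k\|_{L^1(B(x_k,1/5))}\le Ct$ for all small $t$. Since the functions are bounded, they also converge in $L^2$.
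\end{proof}

\subsection{Induction on scales}\label{S:induction}

For $f\in C^\infty(B(x,s))$, write
\[
\|f\|_{x,s}:=\sup_{B(x,s)}|f|+s^2\sup_{B(x,s)}|\Delta f| .
\]

\begin{lemma}\label{L:step}
There is $C_0=C_0(n)\ge1$ with the following property. For each $\theta\in(0,1/10]$ there is $\delta=\delta(n,\theta)\in(0,\theta]$ such that \textup{(a)} and \textup{(b)} hold whenever $M\in\cV(n,r,\delta)$, $x\in M$, and $0<s\le\delta r$.

\textup{(a)} If $d(x,y)=s/2$, there is a harmonic function $h$ on $B(x,s/\theta)$ with $|h|\le1$ and $|h(x)-h(y)|\ge\theta/4$.

\textup{(b)} If $\|f\|_{x,s}\le1$, there is a harmonic function $h$ on $B(x,s/\theta)$ with $|h|\le C_0/\theta$ and $\|f-h\|_{x,\theta s}\le C_0\theta^{3/2}$.
\end{lemma}

\begin{proof}
The constant $C_0$ is specified at the end of the proof. Fix $\theta$ and suppose that there are counterexamples with $\delta_k\to0$. Rescale them so that $s=1$; then $r_k\to\infty$. Pass to a subsequence as in the previous subsection, and take $H_k$ from Lemma \ref{L:conv}(a) with $R=1/\theta$.

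Suppose that (a) fails at points $y_k$ for infinitely many $k$. We may assume $\pi_k(y_k)\to e/2$, where $|e|=1$. Then $h_k:=\frac23\theta\,e\cdot H_k$ satisfies $|h_k|\le2/3+o(1)$ and $h_k(y_k)-h_k(x_k)\to\theta/3$, a contradiction.

Suppose that (b) fails for functions $f_k$ for infinitely many $k$. Take $f$ from Lemma \ref{L:conv}(b), and let $T$ be its first order Taylor polynomial at $0$. The coefficients of $T$ are bounded by $C$, and $|f-T|\le C|\xi|^{3/2}$ on $B(1/4)$. The harmonic functions $h_k:=T\circ H_k$ therefore satisfy
\[
|h_k|\le C/\theta+o(1),\qquad\theta^{-n/2}\|f_k-h_k\|_{L^2(B(x_k,2\theta))}\le C\theta^{3/2}+o(1).
\]
Since $|\Delta(f_k-h_k)|\le1$, estimate \eqref{E:moser} gives $\|f_k-h_k\|_{x_k,\theta}\le C\theta^{3/2}+o(1)$. These constants $C$ depend neither on $\theta$ nor on the sequence. We reach a contradiction if $C_0$ exceeds them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:local}]
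Put $C_1:=8C_0$, and choose $\theta\le1/10$ so that
\[
C_0C_1\theta^{1/2}\le\tfrac12,\qquad C_1\le\theta^{-\alpha}.
\]
Take $\delta$ from Lemma \ref{L:step}. For $j\ge0$, put $s_j:=2\theta^{-j}d(x,y)$ and
\begin{align*}
a_j&:=\sup\{\,|f(x)-f(y)| : \|f\|_{x,s_j}\le1\,\},\\
b_j&:=\sup\{\,|h(x)-h(y)| : h\text{ harmonic on }B(x,s_j),\ |h|\le1\,\}.
\end{align*}
Note that $b_j\le a_j\le2$. Let $J\ge0$ be the last index with $s_J\le\rho$. We claim that
\begin{equation}\label{E:ind}
a_j\le C_1\theta^{-1}b_{j+1}\qquad(0\le j\le J).
\end{equation}
Lemma \ref{L:step}(a) gives $b_1\ge\theta/4$, which settles the case $j=0$. Let $1\le j\le J$, and assume \eqref{E:ind} for $j-1$. Splitting each competitor for $a_j$ as $f=h+(f-h)$ by Lemma \ref{L:step}(b), we find
\[
a_j\le C_0\theta^{-1}b_{j+1}+C_0\theta^{3/2}a_{j-1}
\le C_0\theta^{-1}b_{j+1}+C_0C_1\theta^{1/2}b_j
\le C_0\theta^{-1}b_{j+1}+\tfrac12a_j .
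\]
This proves \eqref{E:ind}.

In particular, $b_{j+1}\ge\theta^{1+\alpha}b_j$ for $j\le J$. Since $\theta^J=2d(x,y)/s_J\ge d(x,y)/r$, it follows that
\[
b_{J+1}\ge\tfrac14\theta\,(d(x,y)/r)^{1+\alpha}.
\]
Choose a competitor $h$ for $b_{J+1}$ with $|h(x)-h(y)|\ge b_{J+1}/2$. As $s_J\le\rho<s_{J+1}$, it is defined on $B(x,\rho)$, and \eqref{E:ind} with $j=J$ gives \eqref{E:local}. Both assertions hold with $L=2C_1/\theta$.
\end{proof}

\section{Proof of Theorem \ref{T:main}}

We now pass from harmonic functions to eigenfunctions. This step uses only the injectivity radius, so it will also serve for Theorem \ref{T:surf}.

\subsection{A spectral cutoff}

The Faber--Krahn inequality in balls, which follows from Theorem \ref{T:croke}, implies the heat kernel bound $p(t,z,z)\le Ct^{-n/2}$ for $t\le\inj(M)^2$; see \cite[Chapter 15]{grigoryan}. Taking $t=1/\Lambda$, and then integrating over $M$, we obtain
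\begin{equation}\label{E:weyl}
\sum_{\lambda_j\le\Lambda}\varphi_j(z)^2\le C\Lambda^{n/2},\qquad N(\Lambda)\le C\,V(M)\Lambda^{n/2}\qquad(\Lambda\ge\inj(M)^{-2}).
\end{equation}

In the next lemma, $\mu$ is either the functional $f\mapsto f(x)-f(y)$ with $x\ne y$, or the functional $f\mapsto df(v)$ with $0\ne v\in T_xM$. In the second case we put $y:=x$.

\begin{lemma}\label{L:spec}
Let $0<s\le\inj(M)$, and let $U$ be an open set containing $B(x,s)\cup B(y,s)$. Suppose that $h:U\to[-1,1]$ is harmonic and that
\begin{equation}\label{E:hyp}
|\mu(f)|\le L\,|\mu(h)|\,\big(\|f\|_\infty+s^2\|\Delta f\|_\infty\big)\qquad(\forall\,f\in C^\infty(M)).
\end{equation}
If $\sqrt\Lambda\ge Cs^{-1}\log\big(2+L+s^{-n}V(U)\big)$, then
\[
\sum_{0<\lambda_j\le\Lambda}\mu(\varphi_j)^2\ge\frac{\mu(h)^2}{4V(U)}>0 .
\]
\end{lemma}

\begin{proof}
Since $\mu\neq0$, \eqref{E:hyp} forces $\mu(h)\ne0$. Rescale so that $s=1$. Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $B(x,3/4)\cup B(y,3/4)$. Put $u:=\chi h$, so that $\|u\|_{L^2}^2\le V(U)$. For an integer $l\ge n+3$, let
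\[
F(\tau):=\Big(\frac{\sin(\tau/4l)}{\tau/4l}\Big)^l=\int\cos(t\tau)\,d\beta(t).
\]
Here $\beta$ is the $l$-fold convolution of the uniform probability measure on $[-1/4l,1/4l]$, so it is supported in $[-1/4,1/4]$.

The function $\cos(t\sqrt\Delta)u-u$ solves the wave equation with zero Cauchy data and source $-\Delta u$. The source vanishes on $B(x,3/4)\cup B(y,3/4)$. By finite propagation speed, the solution vanishes near $x$ and $y$ for $|t|\le1/4$. Hence
\[
\mu\big(F(\sqrt\Delta)u\big)=\mu(h).
\]

Write $F(\sqrt\Delta)u=f_0+f_1$, where $f_0$ collects the terms of the eigenfunction expansion with $\sqrt{\lambda_j}\le8l$. For $i\ge1$ and $2^{i+2}l<\tau\le2^{i+3}l$, we have $|F(\tau)|\le2^{-il}$. The Cauchy--Schwarz inequality and \eqref{E:weyl}, applied on each of these intervals, give
\[
\|f_1\|_\infty+\|\Delta f_1\|_\infty\le C\|u\|_{L^2}\sum_{i\ge1}2^{-il}(2^il)^{n/2+2}\le C\,2^{-l/2}V(U)^{1/2}.
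\]
The right side is at most $1/(2L)$ for some $l\le C\log(2+L+V(U))$. For this $l$, \eqref{E:hyp} gives $|\mu(f_1)|\le|\mu(h)|/2$. Since $|F|\le1$ and $\mu(\varphi_0)=0$, we conclude that
\[
\tfrac12|\mu(h)|\le|\mu(f_0)|\le V(U)^{1/2}\Big(\sum_{0<\lambda_j\le64l^2}\mu(\varphi_j)^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Take $\delta$, $L$, and $\rho=\delta r$ from Theorem \ref{T:local}. In this proof, constants may also depend on $\alpha$. We apply Lemma \ref{L:spec} in three cases.

First, let $0<d(x,y)\le\rho/2$. Take $s=\rho/2$, $U=B(x,\rho)$, and $h$ from Theorem \ref{T:local}. Then \eqref{E:hyp} holds with constant $4L$, and $|\mu(h)|\ge L^{-1}(d(x,y)/r)^{1+\alpha}$.

Second, let $d(x,y)>\rho/2$. Take $s=\rho/4$, and let $U$ be the disjoint union of $B(x,s)$ and $B(y,s)$. Let $h$ be $1$ on the first ball and $0$ on the second. Then $\mu(h)=1$, and \eqref{E:hyp} holds with constant $2$.

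Third, let $\mu(f)=df(v)$. For large $i$, let $h_i$ be given by Theorem \ref{T:local} for the points $x$ and $\exp_x(v/i)$. By elliptic regularity on the fixed manifold $M$, a subsequence converges in $C^1_{\mathrm{loc}}(B(x,\rho))$ to a harmonic function $h$ with $|h|\le1$. Multiply \eqref{E:local} by $i$ and pass to the limit. This gives \eqref{E:hyp} with $s=\rho/2$, $U=B(x,\rho)$, and constant $4L$.

In each case $V(U)\le C\rho^n$, so the lemma applies with $\Lambda=Cr^{-2}$. Let $m\ge N(\Lambda)$. The first two cases give \eqref{E:holder}, and the third gives $d\Phi^m(v)\ne0$ for all $v\ne0$. So $\Phi^m$ is an injective immersion of a compact manifold, and therefore an embedding. Taking $\alpha=1/2$ and using \eqref{E:weyl}, we obtain \eqref{E:main}.
\end{proof}

For the corollary we need the following form of Bishop's inequality. It is the case of comparison curvature $0$ and radius $1$ in \cite[Theorem 1.1]{pw}, rescaled.

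\begin{theorem}[Petersen--Wei \cite{pw}]\label{T:pw}
If $p>n/2$, then for all $x\in M$ and $s>0$,
\[
V(B(x,s))\le\Big(1+C(n,p)\,\big(s^{2p-n}k_p\big)^{1/(2p)}\Big)^{2p}\omega_ns^n .
\]
\end{theorem}

\begin{proof}[Proof of Corollary \ref{C:ricci}]
In case (a), Bishop's inequality shows that $M\in\cV(n,r,\delta(n))$ for $r=\min\{\inj(M),c\,\kappa^{-1/2}\}$. In case (b), Theorem \ref{T:pw} shows the same for $r=\min\{\inj(M),c(n,p)\,k_p^{-1/(2p-n)}\}$. Now apply \eqref{E:main}.
\end{proof}

\section{Proof of Theorem \ref{T:surf}}

On a surface, a conformal coordinate supplies the harmonic function required by Lemma \ref{L:spec}. To verify \eqref{E:hyp}, we need an integral bound for the conformal factor.

Rescale so that $r=8$, fix $x\in M$, and put $\Omega:=B(x,3)$. Then $V(\Omega)\le64Q$. Since $\Omega$ is a smoothly bounded disc, there is a conformal diffeomorphism $z$ from $\Omega$ onto the unit disc with $z(x)=0$. Write $g=u^2|dz|^2$, and let $K$ be the Gaussian curvature.

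\begin{lemma}\label{L:conf}
With respect to Lebesgue measure, $\|u^2\|_{L^4(|z|<3/4)}\le C\,V(\Omega)$.
\end{lemma}

\begin{proof}
We average the second variation formula, as in \cite{green}. Geodesic segments of length less than $8$ are minimizing. So every maximal geodesic segment $\gamma$ in $\Omega$ has length at most $6$ and is free of conjugate points. For $w\in C_c^\infty(\Omega)$, its index form is therefore nonnegative:
\[
\int_\gamma\big(dw(\gamma')^2-Kw^2\big)\,dt\ge0 .
\]
Integrate over all such segments by Santal\'o's formula. The mean of $dw(v)^2$ over unit vectors $v$ is $|\nabla w|^2/2$, so
\[
\int_\Omega Kw^2\,dV\le\frac12\int_\Omega|\nabla w|^2\,dV .
\]
From here on, gradients and integrals are Euclidean. Since $Ku^2=\Delta_0\log u$ and the Dirichlet integral is conformally invariant, the inequality becomes
\[
\int\nabla\log u\cdot\nabla(w^2)\le\frac12\int|\nabla w|^2 .
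\]
Take $w=\chi u$, where $\chi$ is a fixed cutoff on the unit disc with $\chi=1$ for $|z|\le3/4$. The left side equals
\[
2\int\chi\nabla u\cdot\nabla w=2\int(\nabla w-u\nabla\chi)\cdot\nabla w .
\]
Hence $\|\nabla w\|_{L^2}\le\frac43\|u\nabla\chi\|_{L^2}\le C\,V(\Omega)^{1/2}$. The Sobolev inequality $\|w\|_{L^8}\le C\|\nabla w\|_{L^2}$ on the unit disc completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:surf}]
Let $f\in C^\infty(M)$ with $\|f\|_\infty+\|\Delta f\|_\infty\le1$. In the coordinate $z$ we have $\Delta_0f=u^2\Delta f$. By Lemma \ref{L:conf}, the interior $W^{2,4}$ estimate, and Morrey's inequality, the Euclidean gradient of $f$ is at most $CQ$ on $|z|\le1/2$. Therefore
\[
|f(x)-f(y)|\le CQ\,|z(y)|\quad(\forall\,y\in\Omega),\qquad|df(v)|\le CQ\,|dz(v)|\quad(\forall\,v\in T_xM).
\]
(The first inequality is trivial when $|z(y)|>1/2$.)

Suppose that $\mu(f)=df(v)$, or that $\mu(f)=f(x)-f(y)$ with $0<d(x,y)\le2$. For a suitable angle $\vartheta$, the harmonic function $h=\operatorname{Re}(e^{i\vartheta}z)$ has $|\mu(h)|=|dz(v)|$ or $|\mu(h)|=|z(y)|$, respectively. Then \eqref{E:hyp} holds with $s=1$, $U=\Omega$, and $L=CQ$. If instead $d(x,y)>2$, take $s=1$, $U=B(x,1)\cup B(y,1)$, and $L=2$, and let $h$ be the indicator function of $B(x,1)$.

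In all cases $V(U)\le CQ$. By Lemma \ref{L:spec}, the eigenfunctions with $\lambda_j\le C\log^2Q$ separate points, and their differentials have no common kernel. So they embed $M$. Undoing the rescaling and applying \eqref{E:weyl} gives the theorem.
\end{proof}

\end{document}
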